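# A Smoothed Convergence Theorem for Learning with Spike Timing Dependent Plasticity

Claude

*Autonomous unpublished manuscript*

## Abstract

Spike timing dependent plasticity (STDP) with teacher forcing has no worst-case convergence theorem, and on correlated inputs it can fail even on average. We show that a small perturbation of the input removes this obstruction for binary targets. An adversary chooses the input spike trains, every spike is jittered independently, and sparse spontaneous spikes are added. If the teacher fires often enough and the learning window is narrow enough, standard additive STDP then teaches every binary weight vector to a deterministic leaky integrate-and-fire neuron, from any initial weights. Polynomially many trials suffice for static synapses. Convergence also holds for dynamic synapses and for clamped recurrent networks.

For inputs with log-Lipschitz spike time densities, and potentials that approach threshold with bounded slope, we determine exactly which STDP parameters move all weights towards their targets on average. In this setting we compare STDP with every rule that sees only the presynaptic spikes and the teacher spikes. Under a shape condition on the postsynaptic potential, suitably tuned STDP learns up to the critical input precision beyond which no such rule can learn. For weak synapses with a sharp onset and at most one spike per trial, a triangular STDP window has the asymptotically optimal error exponent, and the exponential window attains at least 8/9 of it.

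## 1 Introduction

In the standard additive model of STDP, each pair of a presynaptic and a postsynaptic spike with lag $\Delta t=t^{post}-t^{pre}$ updates a weight $w\in[0,1]$ by

$$
w\ \mapsto\ \begin{cases}\min\{1,\ w+W_+e^{-\Delta t/\tau_+}\} & \text{if }\Delta t>0,\\ \max\{0,\ w-W_-e^{\Delta t/\tau_-}\} & \text{if }\Delta t\le 0.\end{cases}\tag{1}
$$

Under teacher forcing, the postsynaptic spikes are clamped to those that the neuron would emit with a target weight vector $\mathbf w^*$. Legenstein, Naeger and Maass [2] asked whether this protocol has a guarantee like the Perceptron Convergence Theorem [3], and found that in the worst case it does not. For the mean dynamics of a linear Poisson neuron with homogeneous Poisson inputs, Legenstein and Maass [1] characterized the learnable targets $\mathbf w^*\in\{0,1\}^n$ through the input correlations. They studied threshold neurons and dynamic synapses by simulation, and observed that temporally broad correlations do little harm.

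Later convergence proofs concern other learning rules or protocols. The rules in [4, 5] correct errors in the neuron's own response. The analysis in [6] concerns unsupervised competition with a simplified mechanism of spike generation. Learning windows have also been derived by maximizing the likelihood of a stochastic neuron [7].

We keep rule (1), the clamped output and the binary targets of [1], and take the point of view of smoothed analysis [8]. The input is chosen by an adversary who lacks perfect control over spike times. Section 2 gives a criterion for threshold neurons on inputs of bounded temporal precision. It involves neither the target nor a correlation matrix, and it yields a finite-time bound for the actual stochastic weights. Section 3 proves the smoothed convergence theorem, for sufficiently narrow windows. Section 4 compares STDP with all local spike timing rules.

Several ingredients have predecessors. The way in which an excitatory postsynaptic potential (EPSP) advances a threshold crossing, and so shapes the cross-correlogram, is classical [9]. Fine time scales are used to separate synaptic effects from common input in [10, 11, 12]. A discontinuity at the firing threshold is used for causal learning in [13]. Triangular kernels are known to be optimal for linear estimation at a point under first-order smoothness bounds [14]. Our contribution is to turn these ideas into convergence and optimality theorems for STDP with a deterministic teacher.

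## 2 A criterion for inputs of bounded temporal precision

Training consists of trials, each with its own time axis $\mathbb R$. In a trial, input $i$ has finitely many spikes $T_{i1},T_{i2},\dots$, labelled in any order. The teacher spikes $t_1<t_2<\dots$ are the times at which the potential

$$
V(t)=b(t)+\sum_{i=1}^n w_i^*\sum_l\epsilon(t-T_{il})-\sum_{t_k<t}\eta(t-t_k)\tag{2}
$$

reaches the threshold $\theta$. Throughout, $\mathbf w^*\in\{0,1\}^n$. The background $b$ collects all non-plastic input, including inhibition. It is continuous, with $\limsup_{|t|\to\infty}b(t)<\theta$. The reset kernel $\eta\ge0$ is continuous and non-increasing on $[0,\infty)$, with $\eta(0)=\eta_0>0$. An exponential $\eta$ gives the leaky integrate-and-fire neuron.

The EPSP $\epsilon\ge 0$ is continuous, vanishes on $(-\infty,0]$, and has maximum $\epsilon_{max}>0$. It is $C^2$ on $[0,\infty)$, and $\epsilon,\epsilon',\epsilon''$ tend to $0$ at infinity.

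We say that an input has *slope at most $M$* if, for all $k$ and with $t_0=-\infty$,

$$
V(t)\ge\theta-M(t_k-t)\qquad\text{for }t_{k-1}<t\le t_k .\tag{3}
$$

This implies $t_k-t_{k-1}\ge\eta_0/M$. The bound $M$ plays the role of the radius of the data in perceptron learning. We assume that a single EPSP is small in the sense that $\inf\epsilon'>-M$ and $\epsilon_{max}<\eta(\epsilon_{max}/M)$. Then

$$
\phi(s)=s+\epsilon(s)/M
$$

is an increasing bijection of $\mathbb R$ that fixes every $s\le0$.

**Definition 2.1** *A random trial is $(L,M)$-admissible if its numbers of input spikes and teacher spikes are bounded and the following two conditions hold.*

1. *A hidden variable $H$ determines $b$ and the number of spikes of each input. Given $H$, the spike times have an everywhere positive joint density whose logarithm is $L$-Lipschitz in each coordinate.*
2. *Almost surely, omitting any one input spike leaves an input of slope at most $M$.*

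Thus $L$ measures temporal precision. The first condition holds for an arbitrary spike pattern with independent Laplace jitter of scale $1/L$. It also holds for any mixture of inhomogeneous Poisson inputs with integrable rates and $L$-Lipschitz log-rates, conditioned on bounded spike counts. Neither stationarity nor weak correlation is required.

Fix a synapse and put $\kappa=W_-/W_+$. Summing over all its spike pairs in a trial, let

$$
P=\sum_{\Delta t>0}e^{-\Delta t/\tau_+},\qquad D=\sum_{\Delta t\le0}e^{\Delta t/\tau_-},
$$

$$
Z=(2w_i^*-1)(P-\kappa D),\qquad Y=P+\kappa D .
$$

Before clipping, $W_+Z$ is the progress of the weight towards its target. We call $Y$ the *amount of pairing*.

**Theorem 2.1** *Let $L\tau_+<1$ and $L\tau_-<1$. Then $\mathbb EZ\ge0$ holds for every target, every $(L,M)$-admissible trial and every synapse if and only if $\kappa_0\le\kappa\le\kappa_1$, where*

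$$
\kappa_0=\frac{1/\tau_-+L}{1/\tau_+-L},\qquad \kappa_1=\Big(\frac1{\tau_-}-L\Big)J,\qquad J=\int_0^\infty e^{-Lv-\phi^{-1}(v)/\tau_+}\,dv .\tag{4}
$$

The proof uses two lemmas. The first bounds the effect of one spike for every configuration of the others.

**Lemma 2.1** *Let $t_k$ be the teacher spikes for an input of slope at most $M$. Add a spike at time $T$ to an input with $w_i^*=1$. The teacher spikes up to time $T$ are unchanged. For each $t_k>T$, the new $k$-th teacher spike exists and satisfies*

$$
T<t_k'\le T+\phi^{-1}(t_k-T).
$$

**Proof:** The first claim is causality. For the second, put $t=T+\phi^{-1}(t_k-T)$. Then $t_k-t=\epsilon(t-T)/M\in[0,\eta_0/M)$, so $t_{k-1}<t\le t_k$. By induction, $t'_l\le t_l$ for $l<k$, and hence $\eta(t-t_l')\le\eta(t-t_l)$. If the new $k$-th spike had not occurred by time $t$, the new potential at $t$ would be below $\theta$. But by (3) it would be at least

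$$
V(t)+\epsilon(t-T)\ge\theta-M(t_k-t)+\epsilon(t-T)=\theta .\qquad∎
$$

For an input spike, condition on $H$ and on all other spike times. Let $\rho$ be the conditional density of its time $T$, and let $t_k$ be the teacher spikes that result when it is omitted. Both are fixed by the conditioning. The *exposure* of synapse $i$ is

$$
X=\mathbb E\sum_{\text{spikes of input }i}\ \sum_k\rho(t_k).\tag{5}
$$

The second lemma supplies trials for which Lemma 2.1 is tight.

**Lemma 2.2** *Let $L'<L$, and let $f$ be a density with $L'$-Lipschitz logarithm. Let $T$ have the density $G(t)\propto e^{-(L-L')|t|}$, and let $v$ be independent of $T$ with density $f$. There is an $(L,M)$-admissible trial whose only input spike arrives at synapse $i$ at time $T$, and which has exactly one teacher spike. The lag is $v$ if $w_i^*=0$ and $\phi^{-1}(v)$ if $w_i^*=1$. The exposure is $f(0)$.*

**Proof:** Put $H=T+v$. Given $H$, the density of $T$ is proportional to $G(T)f(H-T)$, whose logarithm is $L$-Lipschitz. Choose $s_0>0$ with $\eta(\epsilon_{max}/M+s_0)>\epsilon_{max}$. Let

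$$
b(t)=\theta+\max\{M(t-H),-2\epsilon_{max}\}\qquad\text{for }t\le H.
$$

On $[H,H+s_0]$ let $b$ fall linearly to $\theta-2\epsilon_{max}$, where it then stays.

Without an EPSP, the only teacher spike is at $H$, and (3) holds. With the EPSP, the threshold is first reached when $M(t-H)+\epsilon(t-T)=0$, that is, when $\phi(t-T)=v$. This time lies in $[H-\epsilon_{max}/M,H]$. The reset term then exceeds $\epsilon_{max}$ until $H+s_0$, so there is no second spike. Finally, $X=\int G(h)f(0)\,dh=f(0)$. ∎

**Proof of Theorem 2.1:** Condition as in (5). By causality, the spike at $T$ contributes $\sum_{t_k\le T}e^{-(T-t_k)/\tau_-}$ to $D$. If $w_i^*=0$, it contributes $\sum_{t_k>T}e^{-(t_k-T)/\tau_+}$ to $P$. If $w_i^*=1$, it contributes at least $\sum_{t_k>T}e^{-\phi^{-1}(t_k-T)/\tau_+}$, by Lemma 2.1.

Integrate over $T$, using $e^{-L|v|}\le\rho(t_k+v)/\rho(t_k)\le e^{L|v|}$, and sum over the spikes of input $i$. This gives

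$$
\frac{X}{1/\tau_-+L}\le\mathbb ED\le\frac X{1/\tau_--L},\qquad
\begin{cases}\mathbb EP\le X/(1/\tau_+-L)&\text{if }w_i^*=0,\\ \mathbb EP\ge JX&\text{if }w_i^*=1.\end{cases}\tag{6}
$$

So $\mathbb EP\le\kappa_0\mathbb ED$ in the first case and $\mathbb EP\ge\kappa_1\mathbb ED$ in the second. This proves sufficiency.

For necessity, apply Lemma 2.2 with $f(v)\propto e^{-L'|v-R|}$ and $w_i^*=0$. As $R\to\infty$ and then $L'\uparrow L$, dominated convergence gives $\mathbb EP/\mathbb ED\to\kappa_0$. With $f(v)\propto e^{-L'|v+R|}$ and $w_i^*=1$, the limit is $\kappa_1$. ∎

When the criterion holds strictly, we define the *margin*

$$
\gamma=\min\Big\{\frac{\kappa-\kappa_0}{\kappa+\kappa_0},\ \frac{\kappa_1-\kappa}{\kappa_1+\kappa}\Big\}.
$$

It controls the actual weights, with clipping after every pairing. Write $w_i(j)$ for the weight after trial $j$, and $Y_i(j)$ for the amount of pairing in that trial.

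**Theorem 2.2** *In the setting of Theorem 2.1, let $\kappa_0<\kappa<\kappa_1$. Consider $K$ trials, each $(L,M)$-admissible conditionally on the earlier ones, in which always $Y\le B$. For $0<\beta<1$ and $0<\delta\le1/3$, put*

$$
W_+=\frac{\beta\gamma}{6B\ln(nK/\delta)} .
$$

*Then with probability at least $1-\delta$, for all $i$ and all $j\le K$,*

$$
|w_i(j)-w_i^*|\le\beta+\max\Big\{0,\ |w_i(0)-w_i^*|-\frac{\gamma W_+}2\sum_{l\le j}Y_i(l)\Big\}.\tag{7}
$$

*The same holds with each $Y_i(l)$ replaced by its conditional expectation given the earlier trials.*

Hence every weight is within $\beta$ of its target once its total amount of pairing reaches $12B\ln(nK/\delta)/(\beta\gamma^2)$, whatever the adversary does. As for the perceptron, the bound scales with the inverse square of the margin.

**Proof:** Fix a synapse, and let expectations be conditional on the earlier trials. By (6),

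$$
\mathbb EZ\ge\gamma\,\mathbb EY,\qquad |Z|\le Y\le B.\tag{8}
$$

We use no other property of the trials. Put $\lambda=\gamma/(5B)$. Since $e^{-z}\le1-z+z^2$ for $|z|\le1$,

$$
\mathbb Ee^{-\lambda(Z-\gamma Y/2)}\le1-\tfrac12\lambda\gamma\,\mathbb EY+\tfrac94\lambda^2B\,\mathbb EY\le1 .
$$

Apply the maximal inequality for nonnegative supermartingales to each of the $n$ synapses and $K$ starting points. With probability at least $1-\delta$, for all synapses and all $0\le h<j\le K$,

$$
\sum_{h<l\le j}Z(l)\ge\frac\gamma2\sum_{h<l\le j}Y(l)-\frac{\ln(nK/\delta)}\lambda .\tag{9}
$$

A single pairing with signed contribution $z$ to $Z$ changes the error $E=|w_i-w_i^*|$ into at most $\max\{0,E-W_+z\}$. Iterating, and bounding the contribution of a partial trial by $B$, we get

$$
E(j)\le\max\Big\{E(0)-W_+\sum_{l\le j}Z(l),\ \max_{1\le h\le j}W_+\Big(B-\sum_{h<l\le j}Z(l)\Big)\Big\}.
$$

Now (7) follows from (9) and $W_+(B+\lambda^{-1}\ln(nK/\delta))\le\beta$. For the last claim, use instead

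$$
\mathbb Ee^{-\lambda Z}\le1-\lambda\gamma\,\mathbb EY+\lambda^2B\,\mathbb EY\le e^{-\lambda\gamma\,\mathbb EY/2}.\qquad∎
$$

If $\kappa<\kappa_0$ or $\kappa>\kappa_1$, the same argument applies with the target bit reversed to independent copies of a trial from Lemma 2.2. For small $W_+$ the weight then approaches the wrong bound.

## 3 Convergence on adversarial inputs with jitter

We now turn to the type of neuron and synapse simulated in [1], and allow any Lipschitz jitter density. The potential obeys

$$
\tau_m\dot V=-V+I_b(t)+\sum_i w_i^*\sum_{l:\,T_{il}<t}A_{il}\,e^{-(t-T_{il})/\tau_s},\qquad V(-\infty)=0 .
$$

On reaching $\theta>0$, it is reset to $\theta-\eta_0$ and held there for a refractory period, which may be zero.

For *static* synapses, $A_{il}=A>0$. For *dynamic* synapses [15], $A_{il}$ is $A$ times the amount of resource released. The resource $R$ starts at $1$ and recovers by $\tau_D\dot R=1-R$. A facilitation variable $u$ starts at $0$ and decays exponentially. At a spike, $u$ first jumps to $U+(1-U)u$, where $0<U<1$. The amount $uR$ is then released and subtracted from $R$.

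**Definition 3.1** *In a smoothed trial, an adversary who knows the target and all earlier trials chooses $I_b$ and at most $m-1$ spikes for each input. The following perturbations are then drawn independently.*

1. *Every spike is shifted by a jitter with a $\sigma^{-2}$-Lipschitz density, for example a Gaussian with standard deviation $\sigma$.*
2. *Every input receives one spontaneous spike with probability $q\le1/4$. Its time has a $\sigma^{-2}$-Lipschitz density $p$, with $qp\ge r>0$ on an interval $[0,T_0]$.*

We assume that the background currents are uniformly bounded and vanish outside $[0,T_0]$. Let $M$ bound $\dot V$, and let $N$ bound the number of teacher spikes, for all inputs with at most $m$ spikes per synapse.

For fixed cellular parameters one can take $M=O(nm)$, and $N$ polynomial in $n,m,T_0$. Indeed, teacher spikes are at least $\eta_0/M$ apart. They occur only when the current is at least $\theta$, hence in $[0,T_0]$ or within time $O(\ln(2nm))$ after an input spike.

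Put $c=1$ for static synapses and $c=U(1-U)^{m^2}/e$ for dynamic ones. Define

$$
a=\min\Big\{1,\frac{cA}{2\tau_mM}\Big\},\qquad d=\min\Big\{\frac{\eta_0}M,\frac{\tau_s}4,\frac{\tau_m}4,\tau_D\Big\},
$$

where $\tau_D$ is omitted for static synapses.

**Theorem 3.1** *Consider smoothed trials in each of which, given the earlier trials, the teacher fires in $[0,T_0]$ with probability at least $1/2$. Choose*

$$
\kappa=1+\frac a2,\qquad \tau_+=\tau_-=\tau=\min\Big\{\frac d{2\ln(8/a)},\ \frac{ar\sigma^2}{200\,mN}\Big\}.
$$

*Choose $W_+$ as in Theorem 2.2, with $\gamma=a/33$ and $B=3m$. Then for every $\mathbf w^*\in\{0,1\}^n$ and every $\mathbf w(0)\in[0,1]^n$, with probability at least $1-\delta$,*

$$
\max_i|w_i(j)-w_i^*|\le\beta\qquad\text{whenever}\qquad \frac{C\,m\ln(nK/\delta)}{\beta a^2r\tau}\le j\le K .
$$

*Here $C$ is an absolute constant. If $W_+$ is lowered at a suitable rate of order $(\ln j)^{-2}$ along an infinite sequence of such trials, with $\kappa$ fixed, then $\mathbf w(j)\to\mathbf w^*$ almost surely.*

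One choice of parameters serves all targets and all adversaries. For static synapses, the number of trials needed is polynomial in $n$, $m$, $T_0$, $1/\sigma$, $1/r$, $1/\beta$ and $\ln(K/\delta)$. Some assumption on the teacher's activity is unavoidable, since rule (1) does nothing without postsynaptic spikes.

**Lemma 3.1** *Consecutive teacher spikes $t_k$ are at least $d$ apart. Suppose that a spike is added at $T\in[t_k-d,t_k)$ to an input with $w_i^*=1$, which then has at most $m$ spikes. Then the teacher fires in $(T,\,T+(t_k-T)/(1+a)]$.*

**Proof:** After a refractory period, the potential needs at least $\eta_0/M\ge d$ to reach threshold. This gives the first claim. It also shows that on $[t_k-d,t_k]$ the neuron integrates its input and $V(t)\ge\theta-M(t_k-t)$.

Let $Q(t)$ be the total amount released by the synapse up to time $t$. For a static synapse this is its spike count. Mark quantities with the added spike by $+$. We claim that $Q^+-Q\ge c$ on $(T,T+d]$. For a static synapse this is clear.

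For a dynamic synapse, let $u_l$ be the released fraction at the $l$-th original spike in temporal order. Then $1-u_l\ge(1-U)^l$ and $u_l^+\ge u_l$. Just after $T$,

$$
R-R^+\ge U\prod_{\text{earlier }l}(1-u_l).
$$

This difference decays with time constant $\tau_D$ between spikes, and is multiplied by at least $1-u_l$ at each later spike. It is therefore at least $c$ on $(T,T+d]$. The claim follows from the identity $Q(t)=1-R(t)+\tau_D^{-1}\int_{-\infty}^t(1-R)$.

The EPSP of a unit release satisfies $\tau_m\epsilon'(s)=Ae^{-s/\tau_s}-\epsilon(s)$ and $\epsilon(s)\le As/\tau_m$. Hence $\epsilon'\ge A/(2\tau_m)$ on $(0,d]$. For $T<t\le t_k$, as long as the perturbed neuron has not fired,

$$
V^+(t)-V(t)=\int_T^t\epsilon'(t-s)\,(Q^+-Q)(s)\,ds\ge aM(t-T).
$$

So $V^+(t)\ge\theta-M(t_k-t)+aM(t-T)$. The right side equals $\theta$ at $t=T+(t_k-T)/(1+a)$. ∎

**Proof of Theorem 3.1:** Condition on the earlier trials. Define $X$ by (5), with $H$ consisting of the adversary's choice and the spike counts.

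Omitting the spontaneous spike of input $i$ gives a trial with the same law as one conditioned on its absence. In such a trial the teacher fires in $[0,T_0]$ with probability at least $1/2-q\ge1/4$. The spontaneous spike alone therefore gives $X\ge r/4$. Put $\zeta=mN\tau^2/\sigma^2$. The choice of $\tau$ then gives $\zeta\le a\tau X/50$.

Repeat the computation of (6), now using $|\rho(t_k+v)-\rho(t_k)|\le|v|/\sigma^2$. It gives $|\mathbb ED-\tau X|\le\zeta$, and $\mathbb EP\le\tau X+\zeta$ if $w_i^*=0$.

If $w_i^*=1$, we keep only the pairing of each input spike with the next teacher spike. The intervals $[t_k-d,t_k)$ are disjoint, so by Lemma 3.1 each $t_k$ contributes at least

$$
\int_0^d\Big(\rho(t_k)-\frac v{\sigma^2}\Big)e^{-v/((1+a)\tau)}dv\ \ge\ (1+a)\big(1-e^{-d/(2\tau)}\big)\tau\rho(t_k)-\frac{4\tau^2}{\sigma^2}.
$$

Since $e^{-d/(2\tau)}\le a/8$, we obtain $\mathbb EP\ge(1+3a/4)\tau X-4\zeta$. For either target bit, therefore,

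$$
\mathbb EZ\ge\frac{a\tau X}4-\frac{11}2\zeta\ge\frac{a\tau X}8,\qquad 
\frac{r\tau}8\le\mathbb ED\le\mathbb EY\le\mathbb EZ+2\kappa\,\mathbb ED\le\frac{33}a\,\mathbb EZ .
$$

The spacing of the teacher spikes gives $Y\le(1+\kappa)m/(1-e^{-d/\tau})\le3m$. So (8) holds, and the first claim follows from the version of (7) with conditional expectations.

For almost sure convergence, split training into blocks of length $2^h$, $h\ge2$. In block $h$ use $\beta=1/h$ and $\delta=1/h^2$, so that $W_+$ has order $h^{-2}$. The required number of trials is $O(h^2)$, which is less than $2^h$ for large $h$. By the Borel–Cantelli lemma, almost surely every sufficiently late block $h$ ends with error at most $1/h$. By (7), the error then stays at most $1/h+1/(h+1)$ throughout the next block. ∎

Theorem 3.1 also covers the interpretation of STDP in Experiment 3 of [1], where plasticity acts on release probabilities. For targets $U_i^*\in\{0,U\}$ the teacher is the same as above, and $U_i/U$ follows rule (1).

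The proof uses only the first teacher spike after an input spike. Feedback cannot affect this spike, which gives the following extension.

**Corollary 3.1** *Consider a finite recurrent network of these neurons. Every synapse delays every spike by an independent nonnegative jitter and receives spontaneous spikes, with densities as in Definition 3.1. Clamp all neurons to the spikes of the target network, run with the same delays and spontaneous spikes. Suppose that the bounds $m,M,N$ hold at every neuron, also when one transmission is omitted, and that every neuron satisfies the firing assumption of Theorem 3.1. Then that theorem holds for all $n$ synapses of the network together.*

**Proof:** Label transmissions by their synapse and their order of emission. Condition on all randomness except the delay of one transmission. By causality, its existence and its emission time do not depend on that delay. Its arrival time $T$ thus has a $\sigma^{-2}$-Lipschitz density. Spontaneous spikes are treated as before.

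Compare the network with the one in which this arrival is omitted. If the target weight is $0$, all spikes agree. If it is $1$, all other inputs to the postsynaptic neuron agree until its first spike after $T$. So Lemma 3.1 and the estimates above remain valid. ∎

## 4 Comparison of STDP with all local rules

We return to the setting of Section 2. A *local rule* is any procedure, possibly randomized, that guesses $w_i^*$ from the spike times of input $i$ and of the teacher in all trials. It may use unlimited memory and computation. It does not see the membrane potential or other inputs. Triplet rules and weight-dependent rules are special cases.

We first note why the targets must be binary. In Lemma 2.2, replace the target weight $1$ by any $w\in(0,1]$ and the ramp slope by $wM$. The lag is still $\phi^{-1}(v)$. So no local rule can learn analog weights on all admissible inputs.

For binary targets, we consider two kinds of EPSP.

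* If $\epsilon'(0+)>0$, as for exponentially decaying synaptic currents, put $L^*=\infty$.
* If $\epsilon'(0+)=0$, put $L^*=\epsilon''(0+)/(2M)$, and assume that $L^*>0$ and

$$
|\phi''(s)|\le L^*\phi'(s)\big(1+\phi'(s)\big)\qquad\text{for all }s>0.\tag{10}
$$

Condition (10) says that the EPSP bends most sharply at its onset. For example, it holds for $\epsilon(s)\propto s^2e^{-s/\tau_s}$ whenever $\epsilon'\ge-3M/4$. In the rising phase of this kernel, $\phi'\ge1$ and $|\phi''|\le2L^*$. In the falling phase, $\phi'\ge1/4$ and $|\phi''|\le2e^{-2}L^*$.

**Theorem 4.1** *For an EPSP of either kind, the following hold.*

*(a) If $L<L^*$, there are $\tau_+,\tau_-$ with $\kappa_0<\kappa_1$. Thus STDP learns every binary target from $(L,M)$-admissible trials, in the sense of Theorem 2.2.*

*(b) If $L>L^*$, there are two $(L,M)$-admissible trials with positive exposure, one with $w_i^*=0$ and one with $w_i^*=1$, in which the spikes of input $i$ and of the teacher have the same joint law. On independent repetitions of one of them, any local rule errs with probability at least $1/2$, however many trials it sees.*

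**Proof:** (a) As $\tau_-\to0$, we have $\kappa_1/\kappa_0\to(1/\tau_+-L)J$. Substituting $v=\phi(s)$ in (4), we see that this limit exceeds $1$ exactly when

$$
\int_0^\infty e^{-s/\tau_+}\big[\phi'(s)e^{-L\phi(s)}-e^{Ls}\big]\,ds>0 .
$$

For the first kind of EPSP the bracket is positive at $0+$. For the second it vanishes there and has derivative $2L^*-2L>0$. In both cases it is positive on some interval $(0,s_1)$, and it is at least $-e^{Ls}$ everywhere. The integral over $(0,s_1/2)$ is at least a positive constant times $e^{-s_1/(2\tau_+)}$, while the negative part is $O(e^{-s_1/\tau_+})$. So it suffices to take first $\tau_+$ and then $\tau_-$ small.

(b) Put $\xi=\phi''/(\phi'(1+\phi'))$ on $(0,\infty)$ and $\xi=0$ elsewhere. Then $|\xi|\le L^*$, and $\xi\to0$ at infinity. For a small $\nu>0$ define

$$
f_0(s)\propto\exp\Big(\int_0^s\xi-\nu|\phi(s)|\Big),\qquad f_1(\phi(s))=\frac{f_0(s)}{\phi'(s)} .
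$$

Both are probability densities, and both are continuous because $\phi'(0+)=1$. For $s\ne0$,

$$
(\ln f_0)'(s)=\xi(s)-\nu\,\mathrm{sign}(s)\,\phi'(s),\qquad(\ln f_1)'(\phi(s))=-\xi(s)-\nu\,\mathrm{sign}(s).
$$

For small $\nu$, both logarithms are $L'$-Lipschitz for a common $L'<L$. Apply Lemma 2.2 to $f_0$ with $w_i^*=0$ and to $f_1$ with $w_i^*=1$. In both trials the input spike has density $G$, and the lag is independent of it and has density $f_0$. ∎

We next compare speeds of learning for weak synapses. Fix $L$, $M$, $\eta$ and $0<x<L/2$. Fix a kernel $\epsilon_1$ with the regularity of Section 2 and $\epsilon_1'(0+)=M$, and let $\epsilon=a\epsilon_1$ with $a\to0$.

Consider $K$ independent copies of an $(L,M)$-admissible trial in which input $i$ has at most one spike and exposure at least $x$. Let $p_K$ be the supremum of the error probability of a local rule over all such trials and all targets.

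An *STDP rule of shape $\omega$* gives each spike pair the value

$$
\Omega(\Delta t)=\begin{cases}\omega(\Delta t/\tau)&\text{if }\Delta t>0,\\ -(1+a/2)\,\omega(-\Delta t/\tau)&\text{if }\Delta t\le0,\end{cases}
$$

and guesses $1$ if the sum over all pairs is positive. Equivalently, it reports whether a weight that starts at $1/2$ has grown, with an amplitude so small that no clipping occurs.

**Theorem 4.2** *In this setting, with $o(1)$ referring to $a\to0$, the following hold.*

*(a) Every local rule satisfies*

$$
\limsup_{K\to\infty}\ -\frac1K\ln p_K\le(1+o(1))\frac{xa^3}{192L}.
$$

*(b) The triangular shape $\omega(v)=\max\{0,1-v\}$ with $\tau=a/(4L)$ satisfies, for all $K$,*

$$
-\frac1K\ln p_K\ge(1-o(1))\frac{xa^3}{192L}.
$$

*(c) The exponential shape $\omega(v)=e^{-v}$ of rule (1) with $\tau=a/(12L)$ satisfies, for all $K$,*

$$
-\frac1K\ln p_K\ge(1-o(1))\frac{xa^3}{216L}.
$$

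**Proof:** We begin with (b) and (c). Write $\tau=ya/L$ and

$$
\omega_0=\int_0^\infty\omega,\qquad\omega_1=\int_0^\infty v\,\omega(v)\,dv,\qquad\omega_2=\int_0^\infty\omega^2,\qquad\mu=\frac{\omega_0}2-2y\,\omega_1 .
$$

Condition as in (5). Put $z_k=-\Omega(t_k-T)$ if $w_i^*=0$, and $z_k=\Omega(\phi^{-1}(t_k-T))$ if $w_i^*=1$. Since $\omega$ is nonnegative and non-increasing, Lemma 2.1 shows that the progress in a trial is at least $\tilde Z=\sum_kz_k$.

For $s>0$ we have $\phi(s)=(1+O(a))s$ and $\phi'(s)=1+a+O(as)$. If $w_i^*=1$, the positive part of $z_k$ therefore has conditional mean at least

$$
\rho(t_k)\int_0^\infty\omega(s/\tau)\,\phi'(s)\big(1-L\phi(s)\big)ds=\rho(t_k)\,\tau\big[(1+a)\omega_0-ya\,\omega_1+O(a^2)\big].
$$

Each of the remaining terms involves an integral $\int_0^\infty\omega(s/\tau)\rho(t_k\pm s)\,ds$. This differs from $\rho(t_k)\tau\omega_0$ by at most $\rho(t_k)\tau(ya\,\omega_1+O(a^2))$. For either target bit we obtain

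$$
\mathbb E\tilde Z\ge X\tau a\,(\mu-O(a)).
$$

The $t_k$ are at least $\eta_0/M$ apart, and $|z_k|\le2e^{-|t_k-T|/(2\tau)}$ for small $a$. Hence all terms except the one with $t_k$ nearest to $T$ have total absolute value $o(1)$, uniformly. It follows that $|\tilde Z|\le3$ and $\tilde Z^2\le\sum_k z_k^2+o(1)\sum_k|z_k|$. Integrating gives

$$
\mathbb E\tilde Z^2\le X\tau\,(2\omega_2+o(1)).
$$

With $\lambda=a\mu/(2\omega_2)$,

$$
\mathbb Ee^{-\lambda\tilde Z}\le1-\lambda\,\mathbb E\tilde Z+\frac{1+o(1)}2\lambda^2\,\mathbb E\tilde Z^2\le1-\frac{Xa^3}L\Big(\frac{y\mu^2}{4\omega_2}-o(1)\Big).
$$

By Markov's inequality, the error probability is at most the $K$-th power of this quantity. For the triangular shape, $(\omega_0,\omega_1,\omega_2,y)=(\frac12,\frac16,\frac13,\frac14)$, so $\mu=\frac16$ and $y\mu^2/(4\omega_2)=\frac1{192}$. For the exponential shape, $(\omega_0,\omega_1,\omega_2,y)=(1,1,\frac12,\frac1{12})$, so $\mu=\frac13$ and $y\mu^2/(4\omega_2)=\frac1{216}$. Since $X\ge x$, this proves (b) and (c).

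For (a), choose $x_1>x$ and $L'<L$ with $2x_1<L'$. Let $g(s)=x_1e^{-L'\max\{0,|s|-s_1\}}$, with $s_1>0$ chosen to make $g$ a density. Put $\alpha=\ln(1+a)$ and

$$
h(s)=\mathrm{sign}(s)\max\{0,\alpha/4-L'|s|\},
$$

$$
g_0(s)\propto g(s)\,e^{\alpha\,\mathrm{sign}(s)/4-h(s)},\qquad g_1(s)\propto g(s)\,e^{\alpha\,\mathrm{sign}(s)/4+h(s)} .
$$

For small $a$, the function $g$ is constant on the support of $h$. So $\ln g_0$ is $L'$-Lipschitz. The function $\ln g_1$ is $L'$-Lipschitz on each half-line and jumps by $\alpha$ at $0$, as does $\ln\phi'$. Therefore $f_1(\phi(s))=g_1(s)/\phi'(s)$ defines a density whose logarithm is continuous and $(L'+O(a))$-Lipschitz.

Apply Lemma 2.2, with a common Lipschitz constant below $L$, to $g_0$ with $w_i^*=0$ and to $f_1$ with $w_i^*=1$. Both exposures tend to $x_1>x$. The input spike has the same law in both trials and is independent of the lag, which has density $g_0$ or $g_1$ respectively.

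By Chernoff's theorem [16], the least possible sum of the two error probabilities in deciding between $g_0$ and $g_1$ from $K$ independent samples is $e^{-KI+o(K)}$ as $K\to\infty$, where

$$
I=-\min_{0\le t\le1}\Lambda(t),\qquad\Lambda(t)=\ln\int g_0^{1-t}g_1^t .
$$

Here $\Lambda(0)=\Lambda(1)=0$, and $\Lambda''(t)$ is the variance of $2h$ under the density proportional to $g_0^{1-t}g_1^t$. On the support of $h$, that density is $(1+o(1))x_1$, uniformly in $t$. The mean of $h$ is $O(a^2)$, and $\int h^2=\alpha^3/(96L')$. Thus $\Lambda''=(1+o(1))x_1a^3/(24L')$ on $[0,1]$, and

$$
I=(1+o(1))\frac{x_1a^3}{192L'}.
$$

Letting $x_1\downarrow x$ and $L'\uparrow L$ proves (a). ∎

For the hardest pair of inputs in this proof, the log-likelihood ratio is $2h$ plus a constant. The optimal test therefore potentiates at short positive lags and depresses at short negative lags, with a jump at lag zero. This is the characteristic form of STDP, although the competing rules were not assumed to be sums over spike pairs.

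## 4 Discussion

Theorem 3.1 gives a positive answer to a smoothed version of the question raised in [1, 2]. With jitter, spontaneous spikes, an active teacher and a sufficiently narrow window, purely Hebbian STDP learns every binary target of an integrate-and-fire neuron, whatever the dependence between its inputs. The reason is that jitter smooths every correlation that arises from common input. It does not smooth the effect of a spike on the neuron, because that effect begins when the spike actually arrives. The two lobes of the STDP window cancel the first contribution and retain the second. Theorems 4.1 and 4.2 show that, under their assumptions, no local rule does this much better.

The narrow window is a real restriction. To first order in the size of the EPSP and in $L\tau$, the criterion of Theorem 2.1 for $\tau_\pm=\tau$ reads

$$
4L\tau<\frac1{M\tau^2}\int_0^\infty e^{-s/\tau}\epsilon(s)\,ds .
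$$

For $\tau=20$ ms, $\tau_s=3$ ms, $\tau_m=30$ ms and $\epsilon'(0+)=M/3$, this estimate asks for $1/L$ above about three seconds. Windows of the measured width therefore give a worst-case guarantee only against slow co-modulation. The necessity part of Theorem 2.1 shows that this limit is not an artifact of the proof.

All results assume that the output is clamped to the teacher. We have not proved convergence when the neuron may also fire on its own during training. For dynamic synapses our bound deteriorates rapidly with the number of spikes per trial, and we do not know whether a polynomial bound holds there.
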